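\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\lag}{\mathrm{lag}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\mo}[1]{\big[\,#1\,\big]_h}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{Recovering low rank matrices from coded diffraction patterns\\ with optimal sampling complexity}
\author{Claude}
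\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At least $r$ coded diffraction patterns are needed to determine a generic $n\times n$ matrix of rank $r$. We prove that $O(r+\log n)$ patterns with random phase masks suffice for an incoherent, well conditioned positive semidefinite matrix. For $\log n\le r\lesssim\sqrt n/\log^2n$, the number of Fourier intensities is thus proportional to the number of unknowns. Recovery is achieved by a truncated gradient method on the manifold of rank-$r$ matrices, which converges linearly and runs in time nearly linear in $n$. Under a second incoherence assumption, nuclear norm minimization succeeds with the same number of patterns whatever the condition number. The analysis rests on a norm bound for sums of randomly masked matrices which has no multiplicative logarithm, and on treating good conditioning of the sensing operator as a convex constraint on the iterate.
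\end{abstract}

\section{Introduction}
We consider the problem of finding a Hermitian matrix $X\in\C^{n\times n}$ of rank $r$ from the $m=nL$ equations
\begin{equation}\label{eq:problem}
y_{\ell k}=a_{\ell k}^*Xa_{\ell k},\qquad a_{\ell k}=d_\ell\odot f_k,
\end{equation}
where $f_k$ runs over the $n$ discrete Fourier vectors, $d_1,\dots,d_L$ are random masks, and $\odot$ is the entrywise product. When $X=xx^*$, this is phase retrieval from $L$ coded diffraction patterns (CDP). When $X=\sum_{i\le r}x_ix_i^*$, each pattern is the summed intensity of $r$ modes, as under partially coherent illumination. Matrices of rank $r$ form a manifold of dimension $2nr-r^2\ge nr$. Hence if $L<r$, almost every one of them shares its data with a continuum of others. We ask whether a constant multiple of $r$ masks is enough for an efficient algorithm.

For independent Gaussian vectors in place of $a_{\ell k}$, convex programs succeed with $O(nr)$ equations \cite{CCG,KRT}. In rank one, $O(n)$ equations also suffice for truncated Wirtinger flow \cite{CC} and for the truncated Riemannian gradient method of Cai and Wei \cite{CW}. In rank $r$, the analysis of gradient descent in \cite{LMCC} needs $nr^4\log n$ equations. Linear dependence on $r$ for gradient descent is recent even for dense Gaussian sensing matrices \cite{SZ}. Cai and Wei observed numerically that their method also works with a few masks having entries in $\{\pm1,\pm\mathrm i\}$. They listed other measurement models and higher rank among their open directions, and we take up the two together.

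The theory of CDP has mostly concerned rank one. The number of masks required by PhaseLift was reduced from $\log^4n$ \cite{CLS1} to $\log^2n$ \cite{GKK}, and recently to $\log n$ by Huang and Li \cite{HL}. Cai, Jin, Wu and Xia \cite{CJWX} proved stability and a benign overparameterized landscape at this rate. Wirtinger flow \cite{CLS2} and the Gauss--Newton method \cite{HW} have been analyzed with polylogarithmically many masks. The standard model in this line of work uses masks of varying modulus and needs no incoherence.

In higher rank, the known bounds for structured random measurements multiply $nr$ by at least one factor of $\log n$ \cite{Gross,KRT}, and for entry sampling this factor is necessary \cite{CT}. There are $O(r)$ specially designed bases which determine a generic rank-$r$ state \cite{BDK}, but they are not of the form \eqref{eq:problem}. We know of no guarantee for random CDP that avoids the multiplicative logarithm. The obstacle is that \eqref{eq:problem} consists of only $L$ independent blocks. Covering arguments then lose powers of $r$, while the matrix Bernstein inequality requires $L\gtrsim r\log n$.

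\paragraph{Main contributions}
We show that the logarithm is additive. Theorem~\ref{thm:main} recovers an incoherent positive semidefinite matrix of bounded condition number from $O(r+\log n)$ masks, using a first order method on $n\times r$ factors. Theorem~\ref{thm:convex} treats nuclear norm minimization, with no dependence on the eigenvalues. There are three new ingredients.
\begin{itemize}
\item A bound for sums of randomly masked matrices (Lemma~\ref{lem:key}) exploits the independence \emph{within} each mask. It yields a rank-$r$ CDP version of the restricted well conditioned property of \cite{CW}.
\item We do not need this property uniformly over a neighborhood of the solution. It follows from a convex constraint that the solution satisfies and the algorithm can test. Each violation provides a step toward the solution, so violations are few.
\item The golfing scheme of Gross \cite{Gross} is stopped early and completed by an exact least squares solve, which we control by Gaussian comparison.
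\end{itemize}

\paragraph{Outline and notation}
Section~\ref{sec:alg} presents the algorithm and the results. Section~\ref{sec:main} derives the results from three estimates, which are proved in Section~\ref{sec:tech}. Section~\ref{sec:end} lists what remains open.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, $H_j$ for the $j$th row of $H$, and $\|H\|_{2,\infty}=\max_j\|H_j\|$. Matrix spaces carry the real inner product $\re\tr(A^*B)$. The space $\R^m$ carries the normalized norm $\|\lambda\|_m^2=\frac1m\sum_\iota\lambda_\iota^2$, where $\iota=(\ell,k)$. Adjoints and operator norms refer to these choices. The notation $\lesssim$ hides an absolute constant, and $n\ge2$.

\section{Safeguarded gradient descent and a convex counterpart}\label{sec:alg}
Coordinates and frequencies are indexed by $\G=\mathbb Z_n$ or, for images, by $\G=\mathbb Z_{n_1}\times\mathbb Z_{n_2}$ with $n=n_1n_2$. The $f_k$ are the characters of $\G$. The mask entries $d_{\ell j}$ are independent and have modulus one, and their laws are invariant under multiplication by $\mathrm i$. This covers uniform phases and the masks tested in \cite{CW}.

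Since $\frac1n\sum_ka_{\ell k}a_{\ell k}^*=I$, the mean of each pattern is $\tr X$. Thus the data determine $\A(X)$, where
\[
\A(W)_\iota=a_\iota^*Wa_\iota-\tr W,\qquad \A^*(\lambda)=\frac1m\sum_\iota\lambda_\iota(a_\iota a_\iota^*-I).
\]
For $V,H\in\C^{n\times r}$ put
\[
\B_V(H)=\A(VH^*+HV^*),\qquad\text{so that}\qquad \B_V(H)=\B_H(V),\quad \B_V^*(\lambda)=2\A^*(\lambda)V.
\]
Write $X=U\Sigma U^*$, where $U\in\C^{n\times r}$ has orthonormal columns and $\Sigma$ is diagonal. Phase masks cannot distinguish $e_1e_1^*$ from $e_2e_2^*$, so some incoherence is necessary. We assume
\begin{equation}\label{eq:inc}
\|U\|_{2,\infty}\le\mu,\qquad \mu^2r\le c/\log^4n .
\end{equation}
If the rows of $U$ have comparable norms, this allows every $r\lesssim\sqrt n/\log^2n$.

\subsection{Safeguarded truncated gradient descent}
Suppose that $X\succeq0$ and that, after scaling, its nonzero eigenvalues are known to lie in $[1,\kappa]$. We use two batches of $L$ masks, with operators $\A'$ and $\A$. The first provides an initial factor $V_0$, and the second is used in every iteration. We work in the chart
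\[
D\mapsto(V_0+D)(V_0+D)^*,\qquad D\in\cH=\{D\in\C^{n\times r}:V_0^*D\text{ is Hermitian}\}
\]
of the manifold of rank-$r$ positive semidefinite matrices. The parameters are
\[
\delta=1/100,\qquad\tau=\sqrt{r+\log n},\qquad s=\lfloor n/\log^4n\rfloor,
\]
and a small absolute constant $c_0>0$.

\begin{algorithm}[ht]
\caption{Safeguarded truncated gradient descent}\label{alg}
\textbf{Initialization.} Let $V'V'^*$, with $V'\in\C^{n\times r}$, be the best positive semidefinite approximation of rank at most $r$ to $\A'^*\A'(X)$. Set the rows of $V'$ of norm above $c_0/\log^2n$ to zero to obtain $V_0$. Put $D_0=0$.

\smallskip
\textbf{For} $t=0,1,\dots$, let $V_t=V_0+D_t$ and $S_t=\{\iota:\|D_t^*a_\iota\|>2\tau\}$. Let $\T_t$ set the entries in $S_t$ to zero. Update $D_{t+1}=\cP_{\cH}(D_t-G_t)$, where $\cP_\cH$ is the orthogonal projection and $G_t$ is chosen as follows.
\begin{enumerate}
\item If $|S_t|>s$, then $G_t=\frac1m\sum_\iota\big(1-\tau/\|D_t^*a_\iota\|\big)_+a_\iota a_\iota^*D_t$.
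\item Otherwise find $H$ with $\|H\|_F=1$ such that $\phi_0=\T_t\B_{D_t}(H)$ obeys $\|\phi_0\|_m\ge\frac12\|\T_t\B_{D_t}\|$. If $\|\phi_0\|_m>3\delta$, set the $s$ entries of $\phi_0$ of largest modulus to zero to obtain $\phi$, and put
\[
G=\B_H^*(\phi/\|\phi\|_m),\qquad G_t=(\|\phi\|_m-\delta)\,G/\|G\|_F^2 .
\]
\item In the remaining case, $G_t=\frac1{32\kappa}\B_{V_t}^*\T_t\A(V_tV_t^*-X)$.
\end{enumerate}
\end{algorithm}

Step 3 of Algorithm~\ref{alg} is a truncated gradient step for the least squares loss, in the spirit of \cite{CC,CW}. Steps 1 and 2 are safeguards, which move toward the convex set
\[
\{D:\ \max_\iota\|D^*a_\iota\|\le\tau,\ \ \|\B_D\|\le\delta\}.
\]
The displacement from $V_0$ to the solution lies in this set because it is independent of the second batch. Step 2 is a projection onto a separating half-space, as in Polyak's method \cite{Polyak}. Enforcing incoherence by a convex constraint is familiar from matrix completion \cite{ChW}. Here the constraint is placed on the sensing operator itself.

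\subsubsection{Main result: recovery guarantee of Algorithm~\ref{alg}}
\begin{theorem}[Main result]\label{thm:main}
For every $\kappa\ge1$ there are $C,C',c>0$, with $C$, $C'$ and $1/c$ polynomial in $\kappa$, such that the following holds. Fix $X\succeq0$ of rank $r$ which has nonzero eigenvalues in $[1,\kappa]$ and satisfies \eqref{eq:inc}. Let each batch have
\[
L=\lceil C(r+\log n)\rceil
\]
masks. Then with probability at least $1-n^{-3}$ there is $V_\star$ with $V_\star V_\star^*=X$ such that
\[
\|V_t-V_\star\|_F^2\le\Big(1-\frac1{80\kappa}\Big)^{t-t_0}\|V_\star\|_F^2\qquad\text{for all }t\ge t_0=C'r\log^8n .
\]
\end{theorem}

\subsection{Recovery regardless of the condition number}
Let
\[
\|W\|_\lag=\max_{t\ne0}\Big(\sum_{p\in\G}|W_{p,p-t}|^2\Big)^{1/2}
\]
be the largest norm of a cyclic off-diagonal of $W$. A bound on this norm for $U\sgn(\Sigma)U^*$ is an averaged form of the joint incoherence assumption of \cite{CR}.

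\begin{theorem}[Nuclear norm minimization]\label{thm:convex}
There are absolute constants $C,c>0$ such that the following holds. Fix a Hermitian $X$ of rank $r$ which satisfies \eqref{eq:inc} and $\|U\sgn(\Sigma)U^*\|_\lag\le\mu$. Suppose that the number of masks is at least
\[
C(r+\log n)\log\Big(2+\frac{n\mu^2}{r+\log n}\Big).
\]
Then with probability at least $1-n^{-3}$, every Hermitian $Z$ with $\|Z\|_*\le\|X\|_*$ obeys
\[
\|Z-X\|_F^2\le\sum_\iota(a_\iota^*Za_\iota-y_\iota)^2 .
\]
In particular, $X$ is the unique solution of \eqref{eq:problem} of least nuclear norm. If $X\succeq0$, it is the only positive semidefinite solution.
\end{theorem}

We add three comments.
\begin{itemize}
\item When $r\ge\log n$, Theorem~\ref{thm:main} with bounded $\kappa$ and Theorem~\ref{thm:convex} with $n\mu^2\lesssim r$ match the lower bound of $r$ masks up to a constant.
\item For uniformly random $U$ with $r+\log n\le\sqrt n$, both incoherence bounds hold with $n\mu^2\lesssim r+\log n$ with high probability. Indeed, write $U=\Gamma(\Gamma^*\Gamma)^{-1/2}$ with $\Gamma$ Gaussian. Then $\|\Gamma\|_{2,\infty}^2\lesssim r+\log n$ and $\|\Gamma^*\Gamma/n-I\|^2\lesssim(r+\log n)/n$. Moreover, the quartic polynomial $\sum_p|\Gamma_p\sgn(\Sigma)\Gamma_{p-t}^*|^2$ has mean $nr$ and variance $O(nr^2)$.
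\item The row bound alone gives $\|U\sgn(\Sigma)U^*\|_\lag\le\sqrt r\,\|U\|_{2,\infty}$. So if the rows have comparable norms and $r^3\lesssim n/\log^4n$, then $O((r+\log n)\log2r)$ masks suffice with no further assumption.
\end{itemize}

\subsection{Efficient implementation}
One application of $\B_V$ or $\B_V^*$ takes $O(Lr)$ fast Fourier transforms. The matrix $H$ in step 2 is found by $O(\log n)$ power iterations from a random start, with failure probability $n^{-10}$ per call. Applying $\cP_\cH$ requires an $r\times r$ Lyapunov equation and $O(nr^2)$ flops. The matrix $\A'^*\A'(X)$ is a sum of $L$ masked circulants. The proof uses only that $\|V'V'^*-X\|$ is small, so $O(\log n)$ rounds of subspace iteration suffice to initialize. For fixed $\kappa$, accuracy $\epsilon$ therefore costs $nr^2(r+\log(1/\epsilon))$ flops up to powers of $\log n$, with $O(nr+m)$ memory.

\section{Proofs of main theorems}\label{sec:main}
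Let $h=2\lceil2\log n\rceil$ and $[\xi]_h=(\E|\xi|^h)^{1/h}$. Then $|\xi|\le e[\xi]_h$ with probability at least $1-n^{-4}$. Taking a maximum over $n^{O(1)}$ variables changes $[\,\cdot\,]_h$ by at most a constant factor. In the next three statements, $\A$ is built from $L$ masks, where $r+\log n\le L\le n/\log^3n$ and $s\ge1$. We write
\[
\varepsilon=\sqrt{(r+\log n)/L},\qquad\beta=\mu\sqrt r .
\]

\begin{theorem}[Restricted well conditioned property]\label{thm:cond}
If $V\in\C^{n\times r}$ is fixed, $\|V\|\le1$ and $\|V\|_{2,\infty}\le\mu$, then
\[
\Big[\sup_{\|H\|_F\le1}\big|\,\|\B_V(H)\|_m^2-\|VH^*+HV^*\|_F^2\,\big|\Big]_h\lesssim\varepsilon+\mu\log^{3/2}n .
\]
\end{theorem}

\begin{theorem}[Back projection error]\label{thm:back}
Assume $\beta\log^2n\le1$. Let $W=AB^*+BA^*$, where $A,B\in\C^{n\times r}$ are fixed and have spectral norm at most $1$ and row norms at most $2\mu$. Put $\N(W)=\A^*\A(W)-W+\diag W$.
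\begin{enumerate}
\item[(i)] We have $\mo{\|\N(W)\|}\lesssim\varepsilon+\beta\log^{3/2}n$.
\item[(ii)] Suppose also that $\|W\|_\lag\le\mu$, $U^*U=I$ and $\|U\|_{2,\infty}\le\mu$. Let $\Gamma\in\C^{n\times r}$ be a standard complex Gaussian matrix. Then every seminorm $\nu$ on the real vector space $\C^{n\times r}$ obeys
\[
\mo{\nu(\N(W)U)}\lesssim\frac\mu{\sqrt L}\mo{\nu(\Gamma)} .
\]
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:aux}
With probability at least $1-3n^{-4}$:
\begin{enumerate}
\item[(a)] $\|\sum_{\iota\in S}a_\iota a_\iota^*\|\lesssim n$ for all $S$ with $|S|\le s$;
\item[(b)] $\|\A\|\lesssim\sqrt{n/L}$;
\item[(c)] $(\E_\gamma\|\A^*(\gamma)\|^h)^{1/h}\lesssim L^{-1/2}$, where $\gamma\in\R^m$ has independent standard normal entries.
\end{enumerate}
\end{lemma}

In both proofs below, a batch has a large multiple of $r+\log n$ masks, and $c$ is chosen afterwards. Hence
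\[
\varepsilon'=\varepsilon+\beta\log^2n
\]
is as small as we wish. Since $\mu^2\ge r/n$, condition \eqref{eq:inc} gives $r^2\le cn/\log^4n$. This forces $n$ to be large, $s\ge1$ and $L\le n/\log^3n$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Initialization.} Apply Theorem~\ref{thm:back}(i) to $X/\kappa$, with $A=U\Sigma/(2\kappa)$ and $B=U$. As $\|\diag X\|\le\kappa\mu^2$, we get
\[
\|V'V'^*-X\|\le2\|\A'^*\A'(X)-X\|\lesssim\kappa\varepsilon'.
\]
In particular $\|V'\|_F^2\le2\kappa r$, so at most $2\kappa r c_0^{-2}\log^4n$ rows are set to zero. The corresponding rows of $U$ form a matrix of norm $O(\sqrt\kappa\,c_0^{-1}\beta\log^2n)$. Therefore
\[
\|V_0V_0^*-X\|\lesssim\kappa^{3/2}\varepsilon'/c_0 .
\]
For small $\varepsilon'$ this gives $V_0^*XV_0\succeq I/2$ and $(V_0^*V_0)^2\succeq I/2$. Define
\[
V_\star=XV_0(V_0^*XV_0)^{-1/2},\qquad D_\star=V_\star-V_0 .
\]
Then $V_\star V_\star^*=X$ and $D_\star\in\cH$. The same formula with $V_0V_0^*$ in place of $X$ returns $V_0$. The map $M\mapsto M^{-1/2}$ is Lipschitz in the spectral norm on $\{M\succeq I/2\}$, so $\|D_\star\|\lesssim\kappa^{5/2}\|V_0V_0^*-X\|$. Also $\|V_\star\|_{2,\infty}\le\sqrt\kappa\mu$. Taking $\varepsilon'$ to be a small multiple of $c_0^2\kappa^{-4}$, we obtain
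\begin{equation}\label{eq:Dstar}
\|D_\star\|\le c_0,\qquad\|D_\star\|_{2,\infty}\le2c_0/\log^2n .
\end{equation}

\emph{The second batch.} Condition on the first batch. The following three properties hold with probability $1-O(n^{-4})$.

First, apply Theorem~\ref{thm:cond} to $D_\star/c_0$ and use fact (F3) of Section~\ref{sec:facts}. For a small absolute $c_0\le\delta$, this gives
\begin{equation}\label{eq:feasible}
\|\B_{D_\star}\|\le\delta,\qquad\max_\iota\|D_\star^*a_\iota\|\le\tau .
\end{equation}

Second, for $E\in\cH$ we have $\|V_0E^*+EV_0^*\|_F^2=2\|V_0E^*\|_F^2+2\|V_0^*E\|_F^2\ge2(1-\delta)^2\|E\|_F^2$. Hence $\|V_\star E^*+EV_\star^*\|_F\ge1.3\|E\|_F$ by \eqref{eq:Dstar}. Theorem~\ref{thm:cond} applied to $V_\star/\sqrt\kappa$ then yields
\begin{equation}\label{eq:lower}
\|\B_{V_\star}(E)\|_m\ge\|E\|_F\quad(E\in\cH),\qquad\|\B_{V_\star}\|\le3\sqrt\kappa .
\end{equation}

Third, $|\B_V(H)_\iota|\le2\|V^*a_\iota\|\|H^*a_\iota\|+2\|V\|_F\|H\|_F$. By Lemma~\ref{lem:aux}(a), the restriction of $\B_V$ to any set $S$ of at most $s$ equations obeys
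\[
\|1_S\B_V\|\lesssim L^{-1/2}\Big(\max_{\iota\in S}\|V^*a_\iota\|+\|V\|_F\Big)
\]
for all $V$. By (F3), $\max_\iota\|V_\star^*a_\iota\|\lesssim\sqrt\kappa\,\tau$. Consequently, for $|S|\le s$,
\begin{equation}\label{eq:erase}
\|1_S\B_V\|\le\delta\quad\text{if }V=V_\star,\text{ or if }\|V\|_F\le\sqrt r\text{ and }\max_{\iota\in S}\|V^*a_\iota\|\le2\tau .
\end{equation}

The rest of the proof is deterministic. Let $E=D_t-D_\star=V_t-V_\star\in\cH$. We show by induction that no step increases $\|E\|_F$, so that $\|D_t\|_F\le2\|D_\star\|_F\le\sqrt r$. Since $\cP_\cH$ is a contraction that fixes $D_\star$, it suffices to bound from below
\[
\Delta=\|E\|_F^2-\|E-G_t\|_F^2=2\langle G_t,E\rangle-\|G_t\|_F^2 .
\]

\emph{Step 1.} Let $u_\iota=D_t^*a_\iota$, $\xi_\iota=(1-\tau/\|u_\iota\|)_+u_\iota$ and $Q=\frac1m\sum\|\xi_\iota\|^2$. The vector $u_\iota-\xi_\iota$ is the projection of $u_\iota$ onto the ball of radius $\tau$, and this ball contains $D_\star^*a_\iota$. Hence $\langle\xi_\iota,E^*a_\iota\rangle\ge\|\xi_\iota\|^2$ and $\langle G_t,E\rangle\ge Q$. From $\frac1m\sum a_\iota a_\iota^*=I$ we get $\|G_t\|_F^2\le Q$. Thus
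\[
\Delta\ge Q\ge s\tau^2/m\gtrsim1/(C\log^4n).
\]

\emph{Step 2.} By \eqref{eq:erase}, $\|\phi_0-\phi\|_m\le\delta$. Hence $\|\phi\|_m\ge2\delta$ and $\|\phi_0\|_m\le\frac32\|\phi\|_m$. We have $\langle G,D_t\rangle=\|\phi\|_m$, whereas $\langle G,D_\star\rangle\le\|\B_{D_\star}\|\le\delta$. It follows that
\[
\Delta\ge(\|\phi\|_m-\delta)^2/\|G\|_F^2\ge\delta^2/\|G\|_F^2.
\]
To bound $G$, sort the entries of $\phi_0$ by decreasing modulus into blocks of size $s$. The maximum modulus on a block is at most the mean modulus on the preceding block. So the maxima on all blocks but the first sum to at most $(m/s)\|\phi_0\|_m$. Applying Lemma~\ref{lem:aux}(a) to each block gives $\|\A^*(\phi)\|\lesssim(n/s)\|\phi\|_m$. Therefore $\|G\|_F\lesssim\log^4n$ and $\Delta\gtrsim\log^{-8}n$.

\emph{Step 3.} Here $\|\T_t\B_{D_t}\|\le6\delta$, so $\|\T_t\B_E\|\le7\delta$ by \eqref{eq:feasible}. The truncated residual is
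\[
\rho=\T_t\A(V_tV_t^*-X)=\T_t\B_{V_\star}(E)+\tfrac12\T_t\B_E(E).
\]
By \eqref{eq:lower} and \eqref{eq:erase}, $\|\rho\|_m\ge(1-4.5\delta)\|E\|_F\ge0.9\|E\|_F$. Since $\B_{V_t}=\B_{V_\star}+\B_E$,
\[
\langle\B_{V_t}^*\rho,E\rangle=\|\rho\|_m^2+\tfrac12\langle\rho,\T_t\B_E(E)\rangle\ge\tfrac12\|\rho\|_m^2,\qquad\|\B_{V_t}^*\rho\|_F\le4\sqrt\kappa\,\|\rho\|_m .
\]
Hence $\Delta\ge\|\rho\|_m^2/(64\kappa)\ge\|E\|_F^2/(80\kappa)$.

Initially $\|E\|_F^2\le r\le\|V_\star\|_F^2$. So steps 1 and 2 are taken at most $C'r\log^8n$ times in total, and every other iteration contracts $\|E\|_F^2$ by the stated factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $K\ge1$ be the least integer with $4^{K-1}\ge n\mu^2/(r+\log n)$. We use $K+1$ disjoint batches with operators $\A_0,\dots,\A_K$. Each has $L=\lceil C_1(r+\log n)\rceil$ masks, where $C_1$ is a large absolute constant.

Put $P=UU^*$. The tangent space $T=\{HU^*+UH^*\}$ has the orthogonal projection
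\[
\cP_T(W)=\cL(WU),\qquad\cL(Q)=HU^*+UH^*\ \text{ with }H=(I-P/2)Q,
\]
and $\cP_{T^\perp}(W)=(I-P)W(I-P)$. Following the use of weighted norms in \cite{Chen}, define on $T$
\[
\tn W=\max\{\|W\|,\ \|WU\|_{2,\infty}/\mu,\ \|W\|_\lag/\mu\}.
\]

\emph{One golfing step.} Fix $W\in T$ with $\tn W\le1$. Then $H=(I-P/2)WU$ has $\|H\|\le1$ and $\|H\|_{2,\infty}\le2\mu$, so both parts of Theorem~\ref{thm:back} apply to $W$. For a batch $\A$, put
\begin{equation}\label{eq:step}
W^+=W-\cP_T\A^*\A(W)=\cP_T(\diag W)-\cL(\N(W)U).
\end{equation}
Since $\|\diag W\|\le4\mu^2$, the first term has spectral norm $O(\mu^2)$ and Frobenius norm $O(\mu\beta)$. Its product with $U$ is $(\diag W)U$, whose rows have norm $O(\mu^3)$. Thus $\tn{\cP_T(\diag W)}\lesssim\beta$.

Each row of $\cL(\Gamma)U$ and each cyclic diagonal of $\cL(\Gamma)$ is a centered Gaussian vector whose covariance has trace $O(r)$ and norm $O(1)$. So its norm has $[\,\cdot\,]_h\lesssim\sqrt{r+\log n}$. Use Theorem~\ref{thm:back}(i) for the spectral norm and Theorem~\ref{thm:back}(ii) for the other two parts of $\tn\cdot$. By homogeneity, every fixed $W\in T$ satisfies, with probability $1-O(n^{-4})$,
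\begin{equation}\label{eq:golf}
\|\N(W)\|+\|\diag W\|+\tn{W^+}\lesssim\varepsilon'\tn W .
\end{equation}

\emph{The exact solve.} Condition on $\A_0$ satisfying Lemma~\ref{lem:aux} and $\cM=\cP_T\A_0^*\A_0\cP_T\succeq\frac12\cP_T$. The latter follows from Theorem~\ref{thm:cond} with $V=U$, because $\|(I-P/2)WU\|_F\le\|W\|_F$. Define $\cS=\A_0^*\A_0\cM^{-1}$ on $T$. Then $\cP_T\cS$ is the identity on $T$, and $\|\A_0\cM^{-1}\|\le\sqrt2$.

The vector $\A_0\cM^{-1}\cL(\Gamma)\in\R^m$ is centered Gaussian. In view of the normalization of $\|\cdot\|_m$, its covariance matrix is at most $O(m)I$. Gaussian comparison (F5) and Lemma~\ref{lem:aux}(c) give
\[
\mo{\|\cS\cL(\Gamma)\|}\lesssim\sqrt{m/L}=\sqrt n.
\]
Apply Theorem~\ref{thm:back}(ii) with $\nu=\|\cS\cL(\cdot)\|$ to the second term of \eqref{eq:step}, and Lemma~\ref{lem:aux}(b) to the first. For a batch independent of $\A_0$, with probability at least $1-n^{-4}$,
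\begin{equation}\label{eq:last}
\|\cS(W^+)\|\lesssim\mu\sqrt{n/L}\;\tn W .
\end{equation}

\emph{The certificate.} Let $W_0=U\sgn(\Sigma)U^*$, so that $\tn{W_0}\le1$. For $1\le b\le K$, obtain $W_b$ from $W_{b-1}$ by \eqref{eq:step} with $\A_b$. Put
\[
Y=\sum_{b=0}^K\A_b^*(\lambda_b),\qquad\lambda_b=\A_b(W_{b-1})\ \ (b\ge1),\qquad\lambda_0=\A_0\cM^{-1}(W_K).
\]
The sum telescopes to give $\cP_TY=W_0$. With probability $1-O(Kn^{-4})\ge1-n^{-3}$, estimate \eqref{eq:golf} holds at every step and \eqref{eq:last} holds at the last one. Then $\tn{W_b}\le2^{-b}$ and
\[
\|\cP_{T^\perp}Y\|\lesssim\varepsilon'+2^{1-K}\mu\sqrt{n/L}\lesssim\varepsilon',
\]
so we may assume $\|\cP_{T^\perp}Y\|\le1/2$. For $b\ge1$ we have $\|\lambda_b\|_m^2=\langle W_{b-1},W_{b-1}-W_b\rangle\lesssim4^{-b}r$. Hence $\sum_{b=0}^K\|\lambda_b\|_m\lesssim\sqrt r$.

\emph{Conclusion.} Let $\|Z\|_*\le\|X\|_*$ and $E=Z-X$, and let $\zeta^2$ be the sum in the statement. Subtracting the mean of a pattern does not increase its norm, so $\|\A_b(E)\|_m\le\zeta/\sqrt{nL}$. The subgradient inequality for the nuclear norm gives
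\[
0\ge\langle W_0,E\rangle+\|\cP_{T^\perp}E\|_*\ge\langle Y,E\rangle+\tfrac12\|\cP_{T^\perp}E\|_* .
\]
Therefore $\|\cP_{T^\perp}E\|_*\lesssim\zeta\sqrt{r/(nL)}$. Next,
\[
\|\cP_TE\|_F\le\sqrt2\,\|\A_0\cP_TE\|_m\lesssim\zeta/\sqrt{nL}+\sqrt{n/L}\,\|\cP_{T^\perp}E\|_F .
\]
Thus $\|E\|_F\lesssim\zeta/\sqrt L$, and $\|E\|_F\le\zeta$ for large $C_1$. Finally, if $X\succeq0$, any positive semidefinite solution $Z$ has $\|Z\|_*=\tr Z=\tr X=\|X\|_*$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{sec:tech}
\subsection{Auxiliary facts}\label{sec:facts}
Multiplying the mask entries by independent uniform fourth roots of unity preserves their law. After conditioning, we may therefore assume that each entry is a fixed phase times $(\epsilon+\mathrm i\epsilon')/(1+\mathrm i)$, with independent random signs $\epsilon,\epsilon'$. In particular, $d$, $\bar d$ and $d^2$ are symmetric random variables. Note also that $j\mapsto2j$ is at most four-to-one on $\G$.

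We use the following standard facts \cite{OD,Tropp2,Ver}. The $\xi_j$ are independent, symmetric and of modulus one, and all dimensions are $n^{O(1)}$. The facts remain true with $2h$ in place of $h$.
\begin{itemize}
\item[(F1)] (Matrix Khintchine.) $\mo{\|\sum\xi_jM_j\|}\lesssim\sqrt{\log n}\,\max\{\|\sum M_jM_j^*\|,\|\sum M_j^*M_j\|\}^{1/2}$.
\item[(F2)] (Hypercontractivity.) A Hilbert space valued polynomial $\Phi$ of degree $e$ in random signs obeys $\mo{\|\Phi\|}\le h^{e/2}(\E\|\Phi\|^2)^{1/2}$.
\item[(F3)] $\mo{\|M\xi\|}\lesssim\|M\|_F+\sqrt{\log n}\,\|M\|$. The same holds for Gaussian $\xi$.
\item[(F4)] Let an $L\times w$ matrix have independent rows, each of the form $\sum_j\xi_jx_j$ for fixed row vectors with $\|\sum x_j^*x_j\|\le\sigma^2$. Then its norm has $[\,\cdot\,]_h\lesssim\sigma\sqrt{L+w+\log n}$.
\item[(F5)] For any seminorm $\nu$, $\mo{\nu(\sum\epsilon_jx_j)}\lesssim\mo{\nu(\sum\gamma_jx_j)}$, where the $\epsilon_j$ are random signs and the $\gamma_j$ are standard normal. For a centered Gaussian vector $g$, $\mo{\nu(g)}$ is monotone in the covariance.
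\end{itemize}

We also use decoupling by a random partition \cite{dlPG}. Assign each element of $\G$ independently and uniformly to one of $J_1,\dots,J_4$. A sum over quadruples of distinct indices equals $4^4$ times the average of its restriction to $J_1\times\dots\times J_4$. By the triangle inequality, it suffices to bound a seminorm of the restricted sum for each fixed partition.

\subsection{Spectral norm of sums of masked matrices}
Norm bounds without a multiplicative logarithm for matrices with small entries go back to the random paving theorem of Bourgain and Tzafriri; see \cite{Tropp1}. Related bounds with polylogarithmic correction terms are in \cite{BBvH,BLNvH}. The splitting used below is modeled on the creation and annihilation argument of Haagerup and Pisier \cite{HP}.

\begin{lemma}\label{lem:key}
Let $K_1,\dots,K_L$ be fixed block matrices indexed by $\G\times\G$, with $w\times w$ blocks, $w\le n$, and with zero diagonal blocks. Suppose that each $K_\ell$ has norm at most $R$, each block row and block column has norm at most $\sigma$, and each block has norm at most $\eta$. Let $\Theta_\ell=\diag(\epsilon_{\ell j}I_w)_{j\in\G}$ with independent random signs. Then
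\[
\Big[\Big\|\sum_\ell\Theta_\ell K_\ell\Theta_\ell\Big\|\Big]_h\lesssim R+\sigma\sqrt{L+h}+\eta hL .
\]
\end{lemma}

\begin{proof}
By Hermitian dilation, which doubles $w$, we may assume that the $K_\ell$ are Hermitian. Put $Z_\ell=\Theta_\ell K_\ell\Theta_\ell$ and $Z=\sum Z_\ell$. Regard them as operators on the $L^2$ space of functions $\psi$ of the signs with values in $(\C^w)^{\G}$.

For $S\subset[L]\times\G$, let $\psi(j,S)\in\C^w$ be the coefficient of $\prod_{(\ell,i)\in S}\epsilon_{\ell i}$ in the $j$th block of $\psi$. Then $K_\ell$ acts on the index $j$ for each fixed $S$, and
\[
(\Theta_\ell\psi)(j,S)=\psi(j,S\triangle\{(\ell,j)\}).
\]
Let $\theta$ be the norm of the compression of $Z$ to functions of degree at most $h$. Since $Z$ raises the degree by at most two, summing over the constant coordinate vectors $v$ gives
\[
\E\|Z\|^h\le\E\tr Z^h=\sum_v\|Z^{h/2}v\|_{L^2}^2\le nw\,\theta^h .
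\]
It remains to bound $\theta$.

Write $S^j=\{\ell:(\ell,j)\in S\}$ and $S_\ell=\{j:(\ell,j)\in S\}$. Let $Q_\ell$ be the projection onto the coefficients $(j,S)$ with $S^j=\{\ell\}$, and let $Q_\ell'=I-Q_\ell$. The $Q_\ell$ are mutually orthogonal and preserve the degree. Split
\[
Z=\sum Q_\ell Z_\ell Q_\ell+\sum Q_\ell'Z_\ell Q_\ell'+\sum Q_\ell Z_\ell Q_\ell'+\sum Q_\ell'Z_\ell Q_\ell .
\]
By orthogonality, the first sum has norm at most $R$.

The second sum connects $(j,S)$ to $(i,S\triangle\{(\ell,i),(\ell,j)\})$, where $i\ne j$, through the block $K_\ell(i,j)$. The output survives $Q_\ell'$ only if $S^i\ne\emptyset$. For $|S|\le h$ this leaves at most $hL$ pairs $(\ell,i)$. The sum is self-adjoint, so the Schur test bounds its compression by $\eta hL$.

The last two sums are adjoint to each other. Let $\psi$ have degree at most $h$ and put $\chi_\ell=\Theta_\ell Q_\ell'\psi$. By orthogonality,
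\[
\Big\|\sum_\ell Q_\ell Z_\ell Q_\ell'\psi\Big\|^2\le\sum_\ell\|K_\ell\chi_\ell\|^2\le\sigma^2\sum_{\ell,S}\Big(\sum_j\|\chi_\ell(j,S)\|\Big)^2 .
\]
Note that $\chi_\ell(j,S)=0$ when $S^j=\emptyset$. For the other $j$, define the weight
\[
\omega_\ell(j,S)=\begin{cases}1/|S_\ell|&\text{if }(\ell,j)\in S,\\ |S^j|/|S|&\text{if }(\ell,j)\notin S.\end{cases}
\]
These weights sum over $j$ to at most $2$. By the Cauchy--Schwarz inequality, the last bound is at most
\[
2\sigma^2\sum_{\ell,j,S}\|\psi(j,S')\|^2/\omega_\ell(j,S),\qquad S'=S\triangle\{(\ell,j)\},\quad S^j\ne\emptyset .
\]
Fix $(j,S')$ with $|S'|\le h$ and sum $1/\omega_\ell$ over $\ell$. If $(\ell,j)\notin S'$, then $1/\omega_\ell=|S'_\ell|+1$, and these terms sum to at most $h+L$. If $(\ell,j)\in S'$, then $o=|S'^j|\ge2$ and $1/\omega_\ell\le h/(o-1)$. There are $o$ such terms, which sum to at most $2h$. Thus each of the last two sums has compression of norm at most $\sigma\sqrt{2(L+3h)}$.
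\end{proof}

The lemma applies equally when $K_\ell$ is multiplied on both sides by the $\ell$th mask or its conjugate, provided that $K_\ell$ is independent of the mask entries which multiply its nonzero blocks. To see this, multiply those entries by independent signs and absorb the original phases into $K_\ell$.

\subsection{Proof of Theorem~\ref{thm:cond}}
We may assume $\mu\le1$. We suppress the index $\ell$ when dealing with one mask. For a matrix $M$, put
\[
b^M(t)=\sum_{p-q=t}\bar d_pd_qM_{pq}.
\]
Then $\A(W)_k=\sum_{t\ne0}b^W(t)\overline{f_k(t)}$. Let $M=HV^*$ and $W=M+M^*$, so that $b^W(t)=b^M(t)+\overline{b^M(-t)}$. By Parseval's identity, $\|\B_V(H)\|_m^2$ is the average over the masks of $2\Phi_1+2\re\Phi_2$, where
\begin{align*}
\Phi_1&=\sum_{p-q=p'-q'\ne0}\bar d_pd_{p'}d_q\bar d_{q'}\;H_p(V_q^*V_{q'})H_{p'}^*,\\
\Phi_2&=\sum_{p-q=q'-p'\ne0}\bar d_p\bar d_{p'}d_qd_{q'}\;H_p(V_q^*\bar V_{q'})H_{p'}^\top .
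\end{align*}
The terms with $p=p'$ in $\Phi_1$ and with $q=p'$ in $\Phi_2$ are deterministic. They contribute exactly $\|W\|_F^2-\|\diag W\|_F^2$, and $\|\diag W\|_F\le2\mu\|H\|_F$. Any group of the remaining terms is a form in $H$ given by a block matrix indexed by $(p,p')$. We bound the spectral norms of these matrices.

\paragraph{Terms with a repeated index}
There are four groups. A factor depending only on $p$ or only on $p'$ is a diagonal unitary matrix and can be dropped. What remains is as follows.
\begin{enumerate}
\item In $\Phi_1$ with $q=p'$, the blocks are $\bar d_{q'}V_{p'}^*V_{q'}$, where $q'=2p'-p$.
\item In $\Phi_1$ with $q'=p$ and $q\ne p'$, the blocks are $d_qV_q^*V_p$, where $q=2p-p'$.
\item In $\Phi_2$ with $q=q'$ and $p\ne p'$, the blocks are $\sum_{2q=p+p'}d_q^2V_q^*\bar V_q$.
\item In $\Phi_2$ with $p=p'$, the matrix is block diagonal with blocks $\sum_{q+q'=2p,\,q\ne p}d_qd_{q'}V_q^*\bar V_{q'}$.
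\end{enumerate}
Each of the first three matrices has the form $\sum_j\xi_jM_j$. Splitting $\G$ into at most four sets on which doubling is injective, we may assume that each $M_j$ has at most one nonzero block in every block row and column. Then $M_jM_j^*$ and $M_j^*M_j$ are block diagonal. Along a block row, each value of $q$ occurs at most once. Along a block column, the same holds for $q'$. Hence both variances in (F1) are at most $\mu^2\|\sum_qV_q^*V_q\|\le\mu^2$.

In the fourth group, the pairs $\{q,q'\}$ within one block are disjoint. So the products $d_qd_{q'}$ are independent and symmetric, and (F1) applies to each block with variance $O(\mu^2)$. All four groups therefore have norm with $[\,\cdot\,]_h\lesssim\mu\sqrt{\log n}$, for each mask and hence for the average.

\paragraph{Terms with distinct indices}
Restrict $(p,p',q,q')$ to $J_1\times\dots\times J_4$ and condition on the masks on $J_3\cup J_4$. Put
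\[
g_k=\sum_{q\in J_3}a_k(q)V_q^*,\qquad g_k'=\sum_{q\in J_4}a_k(q)V_q^* .
\]
Without its outer factors $\bar d_pd_{p'}$, the matrix of $\Phi_1$ is the $J_1\times J_2$ part of
\[
K(p,p')=\frac1n\sum_k\overline{f_k(p)}f_k(p')\,g_kg_k'^* .
\]
For $\Phi_2$, replace $f_k(p')g_k'^*$ by $\overline{f_k(p')}g_k'^\top$.

Let $R$ be the maximum of $\|g_k\|^2$ and $\|g_k'\|^2$ over all frequencies and masks. By (F3), $[R]_h\lesssim r+\log n$. Up to unitary factors, $K$ is block diagonal with blocks of norm $\|g_k\|\|g_k'\|$, so $\|K\|\le R$. Parseval's identity gives
\[
\sum_{p'}K(p,p')K(p,p')^*\preceq\frac Rn\sum_kg_kg_k^*=R\sum_{q\in J_3}V_q^*V_q\preceq RI,
\]
and likewise for block columns. So we may take $\sigma=\sqrt R$.

Given the masks on $J_4$, each block is a sum over $q\in J_3$ in which $q'$ is an injective function of $q$. Thus (F1) gives $[\eta]_h\lesssim\mu\sqrt{\log n}$. By Lemma~\ref{lem:key}, the norm of the average over the masks has $[\,\cdot\,]_h\lesssim\varepsilon^2+\varepsilon+\mu\log^{3/2}n$. \qed

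\subsection{Proof of Theorem~\ref{thm:back}}
The factorization of $W$ shows that its entries are $O(\mu^2)$, its rows have norm $O(\mu)$, and $\|W\|_F^2\le4r$. It also gives
\begin{equation}\label{eq:line}
\sum_i|W_{\pi(i),i}|^2\lesssim\mu^2\sum_i(\|A_i\|^2+\|B_i\|^2)\lesssim\beta^2\qquad\text{for every map }\pi:\G\to\G .
\end{equation}
In particular $\|W\|_\lag\lesssim\beta$. The matrix $\N=\N(W)$ has zero diagonal, and for $i\ne j$,
\begin{equation}\label{eq:N}
\N_{ij}=\frac1L\sum_\ell\ \sum_{p-q=i-j,\ p\ne i}d_{\ell i}\bar d_{\ell j}\bar d_{\ell p}d_{\ell q}W_{pq}.
\end{equation}
The only possible coincidences among the indices are $q=i$, $p=j$, or both.

For the terms with distinct indices, restrict $(i,j,p,q)$ to $J_1\times\dots\times J_4$ and put
\[
b_\ell(t)=\sum_{p\in J_3,\ q\in J_4,\ p-q=t}\bar d_{\ell p}d_{\ell q}W_{pq},\qquad w_t=\sum_p|W_{p,p-t}|^2 .
\]
Then $b_\ell(0)=0$ and $\E|b_\ell(t)|^2\le w_t$. The difference $|b_\ell(t)|^2-\E|b_\ell(t)|^2$ is a combination of monomials $\bar d_pd_{p'}d_q\bar d_{q'}$ with $p\ne p'$ in $J_3$ and $q\ne q'$ in $J_4$. These monomials are orthonormal, also across different $t$. By (F2), for any vectors $M_t$ in a Hilbert space,
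\begin{equation}\label{eq:fluct}
\Big[\Big\|\sum_{t\ne0}\big(|b_\ell(t)|^2-\E|b_\ell(t)|^2\big)M_t\Big\|\Big]_h\lesssim\log^2n\,\Big(\sum_{t\ne0}w_t^2\|M_t\|^2\Big)^{1/2}.
\end{equation}

\paragraph{Proof of (i)}
For one mask, the terms with $q=i$ form a matrix with entries $\bar d_{2i-j}W_{2i-j,i}$, up to diagonal unitary factors. Apply (F1) as in the preceding proof. The row variance is $O(\mu^2)$, and the column variance is $O(\beta^2)$ by \eqref{eq:line}. So the norm has $[\,\cdot\,]_h\lesssim\beta\sqrt{\log n}$. The terms with $p=j$ and $q\ne i$ are handled in the same way, with rows and columns exchanged.

For the distinct indices, apply Lemma~\ref{lem:key} to the $J_1\times J_2$ part of the circulant $K_\ell(i,j)=b_\ell(i-j)$. We bound its three parameters.
\begin{itemize}
\item The eigenvalues of the circulant are $(1_{J_3}a_{\ell k})^*W(1_{J_4}a_{\ell k})$. So $[R]_h\lesssim r+\log n$ by (F3) and the factorization of $W$.
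\item We have $\sigma^2\le\max_\ell\sum_t|b_\ell(t)|^2$. By \eqref{eq:fluct} with $M_t=1$, $[\sigma^2]_h\lesssim r+\beta\sqrt r\log^2n\lesssim r$.
\item Applying (F1) given the masks on $J_4$ yields $[\eta]_h\lesssim\beta\sqrt{\log n}$.
\end{itemize}
Dividing the bound of the lemma by $L$ proves (i).

\paragraph{Proof of (ii)}
We will express each part of $\N U$ as a bounded multiple of an average of matrices $Q$ with rows
\begin{equation}\label{eq:rows}
Q_i=\frac1L\sum_\ell\xi_{\ell i}z_{\ell i}.
\end{equation}
Here the $\xi_{\ell i}$ are independent symmetric phases, independent of all the row vectors $z_{\ell i}$. Let $Z^{(i)}$ be the $L\times r$ matrix with rows $z_{\ell i}$.

Multiply the $\xi_{\ell i}$ by independent signs, condition on everything else, and replace the signs by Gaussians. The resulting matrix has independent Gaussian rows, and its covariance is at most $L^{-2}\max_i\|Z^{(i)}\|^2$ times the identity. By (F5),
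\[
\mo{\nu(Q)}\lesssim L^{-1}\mo{\max_i\|Z^{(i)}\|}\mo{\nu(\Gamma)} .
\]
So it suffices to show in each case that $\mo{\|Z^{(i)}\|}\lesssim\mu\sqrt L$.

For the distinct indices, \eqref{eq:rows} holds on the rows $i\in J_1$ with $\xi_{\ell i}=d_{\ell i}$ and
\[
z_{\ell i}=\sum_{j\in J_2}\bar d_{\ell j}b_\ell(i-j)U_j .
\]
Given the masks on $J_3\cup J_4$, we can apply (F4) with
\[
\sigma^2=\max_{\ell,i}\Big\|\sum_j|b_\ell(i-j)|^2U_j^*U_j\Big\| .
\]
The mean of the matrix inside the norm is at most $\|W\|_\lag^2\sum_jU_j^*U_j\preceq\mu^2I$. We have $\sum_j\|U_j\|^4\le\beta^2$. So by \eqref{eq:fluct} in the Frobenius norm, the deviation from the mean has $[\,\cdot\,]_h\lesssim\mu^2\beta\log^2n\le\mu^2$. Hence $[\sigma]_h\lesssim\mu$, and (F4) gives the required bound because $L\ge r+\log n$.

The three coincidence patterns in \eqref{eq:N} contribute the following to row $i$, for each mask:
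\[
d_i^2\sum_{2j\ne2i}\bar d_j\bar d_{2i-j}W_{2i-j,i}U_j,\qquad
d_i\sum_{2j\ne2i}\bar d_j^{\,2}d_{2j-i}W_{j,2j-i}U_j,\qquad
d_i^2\sum_{2j=2i,\ j\ne i}\bar d_j^{\,2}W_{ji}U_j .
\]
Decouple each by requiring that $i$ lie in a uniformly random subset of $\G$ and that the other indices lie outside it. This costs a factor of $8$, $8$ and $4$ respectively, and produces the form \eqref{eq:rows}.

Now $z_{\ell i}$ is a polynomial of degree at most three, in which each monomial arises from at most two values of $j$. So $\E\|z_{\ell i}\|^2\lesssim\mu^4\sum_j\|U_j\|^2=\mu^2\beta^2$. By (F2), $\mo{\|z_{\ell i}\|}\lesssim\mu\beta\log^{3/2}n\lesssim\mu$. The bound $\|Z^{(i)}\|\le\sqrt L\max_\ell\|z_{\ell i}\|$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:aux}}
\paragraph{Proof of (a)}
A bound of this kind for a different mask model is \cite[Proposition~5]{CJWX}. Let $v_j=(a_\iota(j))_\iota\in\C^m$. These $n$ vectors are independent and have entries of modulus one, and $\E\sum_jv_jv_j^*=nI$. Let $\|\cdot\|_{(s)}$ denote the largest norm of an $s\times s$ principal submatrix. The quantity to be bounded is $\Xi=\|\sum_jv_jv_j^*\|_{(s)}$.

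The Rudelson--Vershynin lemma \cite[Section~12.5]{FR} states that for fixed $v_1,\dots,v_n\in\C^m$ with entries bounded by one,
\[
\E\Big\|\sum_j\epsilon_jv_jv_j^*\Big\|_{(s)}\lesssim\sqrt s\,\log(4s)\sqrt{\log(8m)\log(9n)}\;\Big\|\sum_jv_jv_j^*\Big\|_{(s)}^{1/2}.
\]
Symmetrization therefore gives $\E\Xi\le n+O(\sqrt{n\,\E\Xi})$, so $\E\Xi\lesssim n$.

Since $\Xi$ is a supremum of sums of independent variables in $[0,s]$, the function $\Xi/s$ is self-bounding. By \cite[Theorem~6.12]{BLM}, $\Xi$ exceeds $\E\Xi+u$ with probability at most $\exp(-u^2/(2s\E\Xi+su))$. Take $u$ to be a large multiple of $n$.

\paragraph{Proof of (b)}
By Parseval's identity, $\|\A\|^2\le L^{-1}\max_{t\ne0}\|M^{(t)}\|^2$, where $M^{(t)}$ is the $L\times n$ matrix with entries $\bar d_{\ell p}d_{\ell,p-t}$. Split its columns into three classes so that the pairs $\{p,p-t\}$ within a class are disjoint. The entries in a class are independent and symmetric, and (F4) gives $\mo{\|M^{(t)}\|}\lesssim\sqrt n$.

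\paragraph{Proof of (c)}
The matrix $\A^*(\gamma)$ is the average of $L$ masked circulants with zero diagonal. Their off-diagonal entries are $\frac1n\sum_k\gamma_{\ell k}f_k(i-j)$. Gaussian tail bounds give $[R]_h\lesssim\sqrt{\log n}$, $[\sigma]_h\lesssim1$ and $[\eta]_h\lesssim\sqrt{(\log n)/n}$. By Lemma~\ref{lem:key},
\[
\mo{\|\A^*(\gamma)\|}\lesssim L^{-1/2}+n^{-1/2}\log^{3/2}n\lesssim L^{-1/2},
\]
where the expectation is over both $\gamma$ and the masks. Markov's inequality over the masks gives (c). \qed

\section{Conclusion and future directions}\label{sec:end}
Incoherent matrices of rank $r$ can be recovered efficiently from $O(r+\log n)$ coded diffraction patterns, which is optimal up to a constant once $r\ge\log n$. Our arguments leave the following points unsettled.
\begin{itemize}
\item They do not give $O(r)$ masks when $r\ll\log n$, and \eqref{eq:inc} restricts the rank to $r\lesssim\sqrt n/\log^2n$. Theorem~\ref{thm:cond} already covers ranks up to a small multiple of $n/\log^3n$.
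\item Theorem~\ref{thm:main} pays for the condition number, and Theorem~\ref{thm:convex} pays logarithmically for a second incoherence assumption. We do not know whether both costs can be removed at once.
\item We have bounded the number of safeguard steps, but we have not shown that they are unnecessary. Doing so would be a step toward the same guarantee for the plain Riemannian iteration of \cite{CW}.
\item The guarantees concern a fixed $X$, and we have not optimized the stability constant in Theorem~\ref{thm:convex}.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{BDK} C.~H. Baldwin, I.~H. Deutsch and A.~Kalev. Strictly-complete measurements for bounded-rank quantum-state tomography. \emph{Phys. Rev. A} 93, 2016.
\bibitem{BBvH} A.~S. Bandeira, M.~T. Boedihardjo and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023.
\bibitem{BLNvH} A.~S. Bandeira, K.~Lucca, P.~Nizi\'c-Nikolac and R.~van Handel. Matrix chaos inequalities and chaos of combinatorial type. \emph{STOC}, 2025.
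\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{CJWX} J.-F. Cai, Z.~Jin, T.~Wu and R.~Xia. Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns. arXiv:2609.30825, 2026.
\bibitem{CW} J.-F. Cai and K.~Wei. Solving systems of phaseless equations via Riemannian optimization with optimal sampling complexity. arXiv:1809.02773, 2018.
\bibitem{CLS1} E.~J. Cand\`es, X.~Li and M.~Soltanolkotabi. Phase retrieval from coded diffraction patterns. \emph{Appl. Comput. Harmon. Anal.} 39, 2015.
\bibitem{CLS2} E.~J. Cand\`es, X.~Li and M.~Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. \emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem{CR} E.~J. Cand\`es and B.~Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.} 9, 2009.
\bibitem{CT} E.~J. Cand\`es and T.~Tao. The power of convex relaxation: near-optimal matrix completion. \emph{IEEE Trans. Inform. Theory} 56, 2010.
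\bibitem{Chen} Y.~Chen. Incoherence-optimal matrix completion. \emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem{CC} Y.~Chen and E.~J. Cand\`es. Solving random quadratic systems of equations is nearly as easy as solving linear systems. \emph{Comm. Pure Appl. Math.} 70, 2017.
\bibitem{CCG} Y.~Chen, Y.~Chi and A.~J. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. \emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem{ChW} Y.~Chen and M.~J. Wainwright. Fast low-rank estimation by projected gradient descent: general statistical and algorithmic guarantees. arXiv:1509.03025, 2015.
\bibitem{dlPG} V.~H. de la Pe\~na and E.~Gin\'e. \emph{Decoupling}. Springer, 1999.
\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{Gross} D.~Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57, 2011.
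\bibitem{GKK} D.~Gross, F.~Krahmer and R.~Kueng. Improved recovery guarantees for phase retrieval from coded diffraction patterns. \emph{Appl. Comput. Harmon. Anal.} 42, 2017.
\bibitem{HP} U.~Haagerup and G.~Pisier. Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.} 71, 1993.
\bibitem{HL} G.~Huang and S.~Li. PhaseLift for coded diffraction patterns: optimal sampling rate. arXiv:2608.02450, 2026.
\bibitem{HW} M.~Huang and T.~Wang. The Gauss--Newton method for phase retrieval from coded diffraction patterns. arXiv:2610.18021, 2026.
\bibitem{KRT} R.~Kueng, H.~Rauhut and U.~Terstiege. Low rank matrix recovery from rank one measurements. \emph{Appl. Comput. Harmon. Anal.} 42, 2017.
\bibitem{LMCC} Y.~Li, C.~Ma, Y.~Chen and Y.~Chi. Nonconvex matrix factorization from rank-one measurements. \emph{IEEE Trans. Inform. Theory} 67, 2021.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge, 2014.
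\bibitem{Polyak} B.~T. Polyak. Minimization of unsmooth functionals. \emph{USSR Comput. Math. Math. Phys.} 9, 1969.
\bibitem{SZ} D.~St\"oger and Y.~Zhu. Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276, 2024.
\bibitem{Tropp1} J.~A. Tropp. The random paving property for uniformly bounded matrices. \emph{Studia Math.} 185, 2008.
\bibitem{Tropp2} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\end{thebibliography}
\end{document}
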